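# A SHORT PROOF OF THE BASIC CONVERGENCE THEOREM OF DCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Pham Dinh Tao and Le Thi Hoai An for the simplified DCA (d.c. algorithm). The objective is a difference of two proper lower semicontinuous convex functions on $\mathbb R^n$, and the iterates are assumed to exist. The descent estimates and their equality cases are read off from two Fenchel–Young gaps. When the optimal value is finite and the primal and dual iterates are bounded, one chain of three inequalities shows both that the cluster points are critical and that the objectives take their limiting value there. Neither differentiability nor strong convexity is needed for this.

*Key words.* d.c. programming, d.c. duality, DCA, Fenchel–Young gap, critical point, semicontinuity.

## 1. Introduction

We consider a d.c. (difference of convex functions) program and its dual in the sense of Toland [10]:

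$$\text{(P)}\qquad \alpha=\inf\{f(x):=g(x)-h(x):\ x\in\mathbb R^n\},$$

$$\text{(D)}\qquad \inf\{\varphi(y):=h^*(y)-g^*(y):\ y\in\mathbb R^n\}.$$

Here $g,h$ are proper lower semicontinuous convex functions, and $+\infty-(+\infty)=+\infty$. The simplified DCA treats both programs through the steps $y^k\in\partial h(x^k)$ and $x^{k+1}\in\partial g^*(y^k)$.

Its basic convergence theorem is Theorem 3 of Pham Dinh Tao and Le Thi Hoai An [8]. That theorem has two sides, and later work has touched both.

(i) *Descent.* The theorem estimates the decrease of $f$ and $\varphi$ by means of the strong convexity constants of $g,h,g^*,h^*$, which may be zero, and describes the steps without decrease. Faust, Fawzi and Saunderson [5] simplified estimates of this kind with Bregman divergences. Oikonomidis, Laude and Patrinos [7], whose work is the closest to ours, describe the decrease exactly by a primal and a dual gap function. They do so for generalized conjugacy, where they also study convergence to critical points. The first of the two gaps is the stopping measure of [1, Section 4]. The equalities in Proposition 1 below belong to this line of work and are not new.

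(ii) *Cluster points.* If $\alpha$ is finite and the iterates are bounded, the theorem states that their cluster points are critical and that $f$ and $\varphi$ take the limiting value there. This is the delicate side, since $x^{k+1}-x^k$ need not tend to zero and $f$ need not be semicontinuous in either direction. The proof in [8] establishes the two subgradient inclusions separately, and then the convergence of each of $h(x^k)$, $h^*(y^k)$, $g(x^k)$, $g^*(y^k)$ along a subsequence. The short argument of Niu [6, Theorem 3.4] gives criticality when one component is strongly convex. The extension to manifolds in [4] assumes that both are. Banert and Boţ [3, Proposition 4 and Lemma 1] obtain criticality and the limiting value for a proximal variant, using the control of the steps that the proximal terms provide.

Our main simplification concerns (ii). The function $g(x)+h^*(y)-\langle x,y\rangle$ is a classical Lagrangian for (P), see Auchmuty [2], and its lower semicontinuity is used in [3]. We use it together with the upper semicontinuous function $\langle x,y\rangle-h(x)-g^*(y)$, which lies below it. Along DCA the two functions equal $f(x^k)$ and $\varphi(y^k)$, so they must meet at every cluster point. This gives criticality and the limiting value together. We do not know an earlier use of this two-sided argument, although we have not compared it line by line with the asymptotic analyses in [4] and [7].

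Section 2 recalls the two textbook facts that we use. Section 3 states and proves the whole theorem, and ends with comments comparing the statement and the proof with those of [8].

## 2. Duality and critical points for d.c. programs

Let $X=\mathbb R^n$, with inner product $\langle\cdot,\cdot\rangle$ and Euclidean norm $\|\cdot\|$. We write $\Gamma_o(X)$ for the class of proper lower semicontinuous convex functions on $X$, and $\theta^*(y)=\sup_x\{\langle x,y\rangle-\theta(x)\}$. For $\theta\in\Gamma_o(X)$ we use the following facts ([9], Theorems 12.2 and 23.5):

- $\theta^*\in\Gamma_o(X)$.
- $\theta(x)+\theta^*(y)\ge\langle x,y\rangle$ for all $x,y$, and

$$\theta(x)+\theta^*(y)=\langle x,y\rangle\iff y\in\partial\theta(x)\iff x\in\partial\theta^*(y).\tag{1}$$

Fix $g,h\in\Gamma_o(X)$. Their *Fenchel–Young gaps* are the nonnegative functions

$$G(x,y)=g(x)+g^*(y)-\langle x,y\rangle,\qquad H(x,y)=h(x)+h^*(y)-\langle x,y\rangle .$$

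Whenever $g(x),h(x),g^*(y),h^*(y)$ are finite, subtraction gives

$$f(x)-\varphi(y)=G(x,y)-H(x,y).\tag{2}$$

We call $(x,y)$ a *critical pair* if $G(x,y)=H(x,y)=0$. By (1), this means

$$y\in\partial g(x)\cap\partial h(x)\quad\text{and}\quad x\in\partial g^*(y)\cap\partial h^*(y).$$

In the terminology of [8], $x$ is then a critical point of $g-h$ and $y$ is a critical point of $h^*-g^*$.

For $\rho\ge0$, a function $\theta:X\to\mathbb R\cup\{+\infty\}$ is *$\rho$-convex* if, for all $u,z\in X$ and $0<\lambda<1$,

$$\theta(\lambda z+(1-\lambda)u)\le\lambda\theta(z)+(1-\lambda)\theta(u)-\lambda(1-\lambda)\frac\rho2\|z-u\|^2 .$$

Adding an affine function preserves this property. The supremum of such $\rho$ is the modulus of strong convexity $\rho(\theta)$.

## 3. DCA for general d.c. programs

### 3.1. Description of the algorithm

Starting from $x^0\in\operatorname{dom}g$, the simplified DCA chooses

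$$y^k\in\partial h(x^k),\qquad x^{k+1}\in\partial g^*(y^k)\qquad(k\ge0).\tag{3}$$

As in [8, Theorem 3], we suppose that these choices can be made. By (1), they say exactly that

$$H(x^k,y^k)=0,\qquad G(x^{k+1},y^k)=0\qquad(k\ge0).\tag{4}$$

In particular, $g,h$ are finite at every $x^k$, and $g^*,h^*$ are finite at every $y^k$.

### 3.2. Convergence of the algorithm

Let $\rho_1,\rho_2,\rho_1^*,\rho_2^*\ge0$ be any numbers for which $g,h,g^*,h^*$ are respectively $\rho_1$-, $\rho_2$-, $\rho_1^*$- and $\rho_2^*$-convex. Zero is always allowed, and each constant can be taken positive when the corresponding modulus is positive. Put $dx^k=x^{k+1}-x^k$ and $dy^k=y^{k+1}-y^k$, with the convention $y^{-1}=y^0$, and

$$A_k=\max\Big\{\frac{\rho_1}2\|dx^k\|^2,\ \frac{\rho_1^*}2\|dy^{k-1}\|^2\Big\},\qquad
B_k=\max\Big\{\frac{\rho_2}2\|dx^k\|^2,\ \frac{\rho_2^*}2\|dy^{k}\|^2\Big\}.$$

**Theorem 1** ([8, Theorem 3]). *Let $g,h\in\Gamma_o(X)$ and $x^0\in\operatorname{dom}g$, and let $\{x^k\}$, $\{y^k\}$ satisfy* (3).

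(i) *For every $k\ge0$,*

$$f(x^{k+1})\le\varphi(y^k)-B_k\le f(x^k)-(A_k+B_k).$$

*One has $f(x^{k+1})=f(x^k)$ exactly when*

$$x^k\in\partial g^*(y^k),\quad y^k\in\partial h(x^{k+1}),\quad(\rho_1+\rho_2)dx^k=\rho_1^*dy^{k-1}=\rho_2^*dy^k=0 .$$

*When this happens:*

- *$f(x^{k+1})=\varphi(y^k)$, and $(x^k,y^k)$, $(x^{k+1},y^k)$ are critical pairs;*
- *$[x^k,x^{k+1}]\subset\partial g^*(y^k)\cap\partial h^*(y^k)$;*
- *$dx^k=0$ if $\rho(g)+\rho(h)>0$, $\ dy^{k-1}=0$ if $\rho(g^*)>0$, and $dy^k=0$ if $\rho(h^*)>0$.*

(ii) *For every $k\ge0$,*

$$\varphi(y^{k+1})\le f(x^{k+1})-A_{k+1}\le\varphi(y^k)-(B_k+A_{k+1}).$$

*One has $\varphi(y^{k+1})=\varphi(y^k)$ exactly when*

$$x^{k+1}\in\partial g^*(y^{k+1}),\quad y^k\in\partial h(x^{k+1}),\quad(\rho_1^*+\rho_2^*)dy^k=\rho_2dx^k=\rho_1dx^{k+1}=0 .$$

*When this happens:*

- *$\varphi(y^{k+1})=f(x^{k+1})$, and $(x^{k+1},y^k)$, $(x^{k+1},y^{k+1})$ are critical pairs;*
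- *$[y^k,y^{k+1}]\subset\partial g(x^{k+1})\cap\partial h(x^{k+1})$;*
- *$dy^k=0$ if $\rho(g^*)+\rho(h^*)>0$, $\ dx^k=0$ if $\rho(h)>0$, and $dx^{k+1}=0$ if $\rho(g)>0$.*

(iii) *Let $\alpha$ be finite. Then $\{f(x^k)\}$ and $\{\varphi(y^k)\}$ are nonincreasing and have a common limit $\beta\ge\alpha$, and*

$$G(x^k,y^k)\to0,\qquad H(x^{k+1},y^k)\to0 .$$

*Also, $dx^k\to0$ if $\rho(g)+\rho(h)>0$, and $dy^k\to0$ if $\rho(g^*)+\rho(h^*)>0$.*

(iv) *Let $\alpha$ be finite and let both sequences be bounded. Then each cluster point $x^*$ of $\{x^k\}$ (resp. $y^*$ of $\{y^k\}$) is part of a pair $(x^*,y^*)$ to which $(x^k,y^k)$ converges along an infinite set $K$ of indices. For any such pair and any such $K$:*

- *$(x^*,y^*)$ is a critical pair and $f(x^*)=\varphi(y^*)=\beta$;*
- $\displaystyle\lim_{k\in K}\{g(x^k)+g^*(y^k)\}=\lim_{k\in K}\langle x^k,y^k\rangle=\langle x^*,y^*\rangle$.

We begin by computing the decrease in each half of an iteration.

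**Proposition 1.** *Under the assumptions of Theorem 1, for every $k\ge0$,*

$$a_k:=f(x^k)-\varphi(y^k)=G(x^k,y^k)\ge A_k,\tag{5}$$

$$b_k:=\varphi(y^k)-f(x^{k+1})=H(x^{k+1},y^k)\ge B_k.\tag{6}$$

*Proof of Proposition 1.* The equalities follow from (2) and (4). For the inequalities we use the standard quadratic growth bound. If $\psi\ge0$ is $\rho$-convex and $\psi(u)=0$, then

$$0\le\psi(\lambda z+(1-\lambda)u)\le\lambda\Big[\psi(z)-(1-\lambda)\frac\rho2\|z-u\|^2\Big]\qquad(0<\lambda<1).$$

Dividing by $\lambda$ and letting $\lambda\downarrow0$ gives $\psi(z)\ge\frac\rho2\|z-u\|^2$. Apply this to the four rows below. In each row, $\psi$ is one of $g,g^*,h,h^*$ plus an affine function, and $\psi(u)=0$ by (4).

| $\psi$ | $\rho$ | $u$ | $z$ |
|---|---|---|---|
| $G(\cdot,y^k)$ | $\rho_1$ | $x^{k+1}$ | $x^k$ |
| $G(x^k,\cdot)$ | $\rho_1^*$ | $y^{k-1}$ | $y^k$ |
| $H(\cdot,y^k)$ | $\rho_2$ | $x^k$ | $x^{k+1}$ |
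| $H(x^{k+1},\cdot)$ | $\rho_2^*$ | $y^{k+1}$ | $y^k$ |

The second row is used only for $k\ge1$, since $dy^{-1}=0$. □

*Proof of Theorem 1.* (i) The inequalities are (6) followed by (5). Since $f(x^k)-f(x^{k+1})=a_k+b_k$, the two values agree exactly when $a_k=b_k=0$. By (1), this is equivalent to the two stated inclusions. It also forces $A_k=B_k=0$, which is the stated condition on the increments.

If $a_k=b_k=0$, then (4)–(6) give the first item. The second follows because subdifferentials are convex sets. The third follows from $A_k=B_k=0$ on taking each constant positive when its modulus is positive.

(ii) We have $\varphi(y^k)-\varphi(y^{k+1})=b_k+a_{k+1}$, and the same argument applies with $b_k,a_{k+1}$ in place of $a_k,b_k$.

(iii) By Proposition 1,

$$f(x^0)\ge\varphi(y^0)\ge f(x^1)\ge\varphi(y^1)\ge\dots\ge\alpha .$$

This sequence has a limit $\beta\ge\alpha$, so its successive differences $a_k=G(x^k,y^k)$ and $b_k=H(x^{k+1},y^k)$ tend to zero. Hence $A_k,B_k\to0$. With the constants chosen as in (i), this gives the assertions on $dx^k$ and $dy^k$.

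(iv) The pair $(x^*,y^*)$ and the set $K$ exist by boundedness. Since $H(x^k,y^k)=0$,

$$\varphi(y^k)=\langle x^k,y^k\rangle-h(x^k)-g^*(y^k),\qquad f(x^k)=g(x^k)+h^*(y^k)-\langle x^k,y^k\rangle .$$

The first right-hand side is an upper semicontinuous function of $(x^k,y^k)$, and the second is a lower semicontinuous one. Both tend to $\beta$. Passing to the limit along $K$, we get

$$\boxed{\ \beta\ \le\ \langle x^*,y^*\rangle-h(x^*)-g^*(y^*)\ \le\ g(x^*)+h^*(y^*)-\langle x^*,y^*\rangle\ \le\ \beta .\ }\tag{7}$$

The outer inequalities come from semicontinuity, and they show that the four function values are finite. The middle one is $G(x^*,y^*)+H(x^*,y^*)\ge0$.

Equality therefore holds throughout (7), so $G(x^*,y^*)=H(x^*,y^*)=0$ and the pair is critical. Since $H(x^*,y^*)=0$, the two inner members of (7) are $\varphi(y^*)$ and $f(x^*)$, so both equal $\beta$. Finally, $g(x^k)+g^*(y^k)=\langle x^k,y^k\rangle+a_k$ tends to $\langle x^*,y^*\rangle$ along $K$. □

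**Comments on Theorem 1.**

(i) *The estimates contain those of* [8]. In place of $A_k+B_k$ and $B_k+A_{k+1}$, the original statement has respectively

$$\tfrac12\max\big\{(\rho_1+\rho_2)\|dx^k\|^2,\ \ \rho_1^*\|dy^{k-1}\|^2+\rho_2\|dx^k\|^2,\ \ \rho_1^*\|dy^{k-1}\|^2+\rho_2^*\|dy^k\|^2\big\},$$

$$\tfrac12\max\big\{\rho_1\|dx^{k+1}\|^2+\rho_2\|dx^k\|^2,\ \ \rho_1^*\|dy^k\|^2+\rho_2\|dx^k\|^2,\ \ (\rho_1^*+\rho_2^*)\|dy^k\|^2\big\}.$$

Each of our two quantities is the largest of four sums, and these expressions retain three of the four. The increment $dy^{-1}$ is undefined in [8], and our convention drops the term containing it.

(ii) *The last limits in* (iv) *are subsequential.* The statement in [8] does not display $K$, but its proof passes to such a subsequence. This is necessary. Take $g(x)=h(x)=x$ on $\mathbb R$, so that $\alpha=0$ and $\partial g^*(1)=\mathbb R$. Then $x^k=(-1)^k$, $y^k=1$ satisfy (3), and $\langle x^k,y^k\rangle$ has no limit. Along the whole sequence it is the difference $g(x^k)+g^*(y^k)-\langle x^k,y^k\rangle$ that tends to zero, as part (iii) of the theorem states.

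(iii) *What has been removed.* Proposition 1 replaces Proposition 2 and Corollary 4 of [8], together with the case distinction that combines them. The chain (7) replaces four separate steps of [8]:

- the closedness of the graph of $\partial h$, used to get $y^*\in\partial h(x^*)$;
- a second limiting argument, used to get $y^*\in\partial g(x^*)$;
- Lemma 2, on the continuity of a convex function along sequences with bounded subgradients, applied to $h$ and to $h^*$;
- the identification of the individual limits of $g(x^k)$ and $g^*(y^k)$.

Unlike the arguments of [3] and [6], the chain never compares $x^{k+1}$ with $x^k$. This is why it needs neither strong convexity nor proximal terms.

## Conclusion

The convergence theorem of the simplified DCA follows from two observations. Each half-step lowers the objective value by a Fenchel–Young gap. For bounded iterates and a finite optimal value, the primal and dual values squeeze the sum of the two gaps to zero at every cluster point of $\{(x^k,y^k)\}$. The first observation is known, and the second, expressed by (7), is the only limiting argument needed at a cluster point.
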